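# Plain Primal-Dual Reinforcement Learning Converges for Almost Every Reward on Atomless State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning is commonly solved by alternating a policy update with a gradient step on the Lagrange multipliers. The absence of a duality gap explains why this finds the optimal value, but not why the policy should become feasible. In finite examples the policy oscillates forever, so guarantees for the last policy have relied on adding regularization, optimism or augmentation. We show that for almost every reward, persistent oscillation is caused by atoms, that is, by individual states visited with positive probability. With $m$ constraints, the limiting error of the unmodified natural actor-critic primal-dual method is at most a constant times $m$ times the largest atom. In particular, when the initial state and the transitions have densities, its last policy converges almost surely to the constrained optimum. For smooth problems we also determine how it converges. On an open dense set of such problems, with constant step sizes and exact gradients, the constraint values oscillate with phase proportional to $\sqrt k$ and amplitude proportional to $k^{-3/4}$. The frequencies are explicit and the exponent is sharp.

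## 1 Introduction

An agent with several requirements can treat one as its objective and the others as constraints. The standard algorithms then improve the policy on a weighted reward while raising the weights of the violated constraints [4, 5, 6]. Paternain, Chamon, Calvo-Fullana and Ribeiro [1] set out to justify these algorithms on continuous state spaces. They proved that the problem has no duality gap and that dual descent approaches the optimal value. Their convergence theorem concerns the dual function, and it leaves open whether the policy being trained solves the problem.

Later work answered this question in the negative. A maximizer of the Lagrangian can be infeasible even at the optimal multiplier [7], and the iterates can cycle even in a bandit with two arms [9, 11, 12]. The field responded by changing the algorithm. These cycling examples, however, have finitely many states, whereas [1] assumes transition densities. We show that this difference reverses the answer. Specifically:

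1. For almost every objective reward, and for all multipliers at once, any two maximizers of the Lagrangian differ in value by at most a constant times $m\vartheta$. Here $\vartheta$ is the largest occupation of a single state. If $\vartheta=0$, the maximizer is unique and deterministic (Theorem 1).
2. For the same rewards, the last policy of the plain primal-dual algorithm is asymptotically optimal and feasible up to the same bound. If $\vartheta=0$, it converges. The result allows continuous actions, noisy critics, and one or two time scales. It needs no coverage assumption and is stable under critic bias (Theorem 2).
3. For typical smooth problems, the algorithm converges globally with constant step sizes. We find the leading term of its error, a damped oscillation of order $k^{-3/4}$ (Theorem 3).

### 1.1 Related Work

Strong duality comes from the convexity of the set of occupation measures [1, 2, 3]. The ways of extracting a policy from it fall into three groups.

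**Averaging and augmentation.** The algorithm studied here is the natural policy gradient primal-dual method of Ding et al. [6], whose guarantees concern averages over the iterates. State augmentation [7] instead keeps updating the multipliers during execution.

**Modified dynamics.** Oscillations can be damped by PID control [8]. Last-iterate guarantees have been obtained through optimism [9, 11], regularization [10, 11, 12, 14] and augmented Lagrangians [13]. For example, Lu et al. [12] need $\tilde O(\varepsilon^{-3.5})$ iterations of a regularized method, and Ding et al. [11] obtain a problem-dependent linear rate for an optimistic method on finite problems. Our results concern the algorithm with none of these changes.

**Atomless models.** Feinberg and Piunovskiy [16] showed that deterministic policies suffice in atomless problems. This does not make a given Lagrangian maximizer feasible, and the algorithm that Rozada et al. [15] build on it is again regularized.

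Several ideas in our proofs come from elsewhere. The dimension count in Theorem 1 is the one Bernard and Contreras [17] used in Lagrangian dynamics. Lemma 1 is a discrete version, with a moving reward, of the central path property of Müller and Cayci [18]. Our energy estimate starts from the policy improvement bound of [19]. The limiting equation in Section 5 was studied by Su, Boyd and Candès [20], and a link between game dynamics and acceleration appears in [21]. The use of random payoffs to stabilize learning has a precedent in game theory [22].

## 2 Constrained Reinforcement Learning and the Plain Algorithm

Let the state space $\mathcal S$ and the action space $\mathcal A$ be compact subsets of Euclidean spaces, possibly finite. Let $\mu$ be the initial distribution, $p$ the transition kernel and $\gamma\in(0,1)$ the discount factor. Write $(\mathsf Pv)(s,a)=\int v(s')\,p(ds'|s,a)$. A stationary policy $\pi$ has occupation measure
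$$\rho^\pi=\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t),$$
whose state marginal is denoted $\nu^\pi$. For rewards $r_0,\dots,r_m$, put $V_i(\pi)=\int r_i\,d\rho^\pi$. The problem is
$$P^\star=\max_\pi V_0(\pi)\quad\text{subject to}\quad g_i(\pi):=V_i(\pi)-c_i\ge0,\quad i=1,\dots,m.\tag{PI}$$

**Assumption 1.** The rewards are continuous, $\mathsf P$ maps continuous functions to continuous functions, and some policy satisfies all constraints strictly.

This assumption holds throughout. For $\lambda\in\mathbb R^m$, define
$$r_\lambda=r_0+\sum_i\lambda_ir_i,\qquad \mathcal L(\pi,\lambda)=V_0(\pi)+\lambda\cdot g(\pi),\qquad d(\lambda)=\max_\pi\mathcal L(\pi,\lambda).$$
We use the following standard facts [1, 3, 24]. The set $\mathcal R$ of occupation measures is convex and weakly compact. The minimum of $d$ on $\mathbb R^m_+$ equals $P^\star$ and is attained on a nonempty bounded set of *dual solutions*. For every dual solution $\lambda^\star$, every optimal policy $\pi^\star$ maximizes $\mathcal L(\cdot,\lambda^\star)$ and satisfies $\lambda^\star\cdot g(\pi^\star)=0$.

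Let $v^\pi_\lambda$, $Q^\pi_\lambda$ and $A^\pi_\lambda=Q^\pi_\lambda-v^\pi_\lambda$ be the value, action-value and advantage functions of $\pi$ for the reward $r_\lambda$. The optimal action-value function $Q^\star_\lambda$ is continuous, and so is the action gap $\Gamma_\lambda(s,a)=\max_bQ_\lambda^\star(s,b)-Q_\lambda^\star(s,a)$. The performance difference identity (see [19]) gives
$$\mathcal L(\pi',\lambda)-\mathcal L(\pi,\lambda)=\int A^\pi_\lambda\,d\rho^{\pi'},\qquad d(\lambda)-\mathcal L(\pi,\lambda)=\int\Gamma_\lambda\,d\rho^\pi.\tag{1}$$
The first identity holds in the same form for any bounded measurable reward.

Fix a box $\Lambda=[0,\bar\lambda]^m$, where $\bar\lambda$ exceeds every coordinate of every dual solution. Let $\lambda_0\in\Lambda$. Let $\pi_0(\cdot|s)$ have a density, bounded above and away from zero, with respect to a fixed probability measure of full support on $\mathcal A$. The *plain primal-dual algorithm* is
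$$\pi_{k+1}(da|s)\propto e^{\alpha_k\hat Q_k(s,a)}\,\pi_k(da|s),\qquad\lambda_{k+1}=\mathrm{Proj}_\Lambda\big(\lambda_k-\eta_k\hat g_k\big).\tag{2}$$
Here $\hat Q_k$ estimates $Q^{\pi_k}_{\lambda_k}$ and $\hat g_k$ estimates the constraint slacks. When the critics are linear in fixed features, (2) is a natural actor-critic method with a log-linear policy.

## 3 Almost Every Lagrangian Has (Almost) One Maximizer

Zero duality gap places the optimal policy among the Lagrangian maximizers. To recover it, we need that set to be small. Its size is governed by the following quantity.

**Definition 1.** The *atom size* of the system is $\vartheta=\sup_\pi\sup_s\nu^\pi(\{s\})$.

If $\mu$ and all the measures $p(\cdot|s,a)$ give mass at most $\delta$ to each point, then $\vartheta\le\delta/(1-\gamma)$. Thus $\vartheta=0$ whenever they have densities, as in [1]. Also $\vartheta=0$ for deterministic dynamics with finitely many actions, provided $\mu$ is atomless and each action moves the state by a countable-to-one map. Indeed, only countably many initial states can then reach a given state.

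**Definition 2.** A *random perturbation* of $\bar r\in C(\mathcal S\times\mathcal A)$ is a series $\bar r+\sum_{j\ge1}X_j\phi_j$. The $\phi_j$ span a dense subspace of $C(\mathcal S\times\mathcal A)$, the $X_j$ are independent random variables with densities, and $\sum_j|X_j|\|\phi_j\|_\infty<\infty$ almost surely. A set of rewards is *generic* if it is a dense $G_\delta$ and every random perturbation of every reward belongs to it almost surely.

The perturbation may be arbitrarily small, and it is drawn only once.

**Theorem 1.** Fix $\mu,p,\gamma$ and $r_1,\dots,r_m$. There is a generic set $\mathcal G$ such that, for every $r_0\in\mathcal G$ and every $\lambda\in\mathbb R^m$, any two maximizers $\pi',\pi''$ of $\mathcal L(\cdot,\lambda)$ satisfy
$$|V_i(\pi')-V_i(\pi'')|\le\frac{4m\vartheta\|r_i\|_\infty}{1-\gamma},\qquad i=0,\dots,m.\tag{3}$$
If $\vartheta=0$, the maximizing occupation measure is unique and comes from a deterministic policy.

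*Proof.* We use a classical result on the singularities of convex functions.

**Proposition 1** ([23]). Let $f:\mathbb R^D\to\mathbb R$ be convex and let $1\le j\le D$. The set of points at which $\partial f$ has dimension at least $j$ has Hausdorff dimension at most $D-j$.

Let $F(r_0,\lambda)\subset\mathcal R$ be the convex set of maximizers of $\int r_\lambda\,d\rho$. Define
$$\mathcal G=\{r_0:\ \dim F(r_0,\lambda)\le m\text{ for all }\lambda\in\mathbb R^m\}.$$

We first show that $\mathcal G$ is generic. Fix $(\phi_j)$ as in Definition 2. For integers $n>m$ and $N\ge1$, let $\mathcal B_{n,N}$ be the set of $r_0$ with the following property: for some $|\lambda|\le N$, the image of $F(r_0,\lambda)$ under $\rho\mapsto(\int\phi_j\,d\rho)_{j\le n}$ contains an $(m+1)$-simplex of volume at least $1/N$. This set is closed because $\mathcal R$ is compact. The $\phi_j$ separate measures, so the complement of $\mathcal G$ is the union of the sets $\mathcal B_{n,N}$.

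For any fixed $\bar r$, the function
$$f(x,\lambda)=\max_{\rho\in\mathcal R}\int\Big(\bar r+\sum_{j\le n}x_j\phi_j+\sum_{i=1}^m\lambda_ir_i\Big)d\rho$$
is convex on $\mathbb R^{n+m}$. Each maximizer $\rho$ gives the subgradient $\big((\int\phi_j\,d\rho)_j,(\int r_i\,d\rho)_i\big)$. If $\bar r+\sum_jx_j\phi_j\in\mathcal B_{n,N}$, then $\dim\partial f(x,\lambda)\ge m+1$ for some $\lambda$. By Proposition 1, such pairs $(x,\lambda)$ form a set of dimension at most $n-1$. Its projection onto $x\in\mathbb R^n$ is Lebesgue null.

Hence $\mathcal B_{n,N}$ has empty interior. Conditioning on $(X_j)_{j>n}$ shows that a random perturbation avoids it almost surely. A countable union and Baire's theorem show that $\mathcal G$ is generic.

Now let $r_0\in\mathcal G$ and $\rho^\pi\in F(r_0,\lambda)$. Let $S_\pi$ be the set of states at which $\pi(\cdot|s)$ is not a point mass. We claim that the restriction of $\nu^\pi$ to $S_\pi$ is supported on at most $m$ points.

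Otherwise $S_\pi$ contains disjoint sets $S_1,\dots,S_{m+1}$ of positive $\nu^\pi$-measure. Take a Borel injection $\iota:\mathcal A\to[0,1/2]$ and define
$$\chi_j(s,a)=\mathbf 1_{S_j}(s)\Big(\iota(a)-\int\iota\,d\pi(\cdot|s)\Big),\qquad\pi^j(da|s)=(1+\chi_j(s,a))\,\pi(da|s).$$
Since $|\chi_j|\le1/2$, the measures $\rho^{\pi^j}$ and $\rho^\pi$ have the same null sets. By the second identity in (1), $\rho^{\pi^j}\in F(r_0,\lambda)$. Moreover,
$$\int\chi_l\,d(\rho^{\pi^j}-\rho^\pi)=\iint\chi_l\chi_j\,\pi(da|s)\,\nu^{\pi^j}(ds),$$
which is zero for $l\ne j$ and positive for $l=j$. The $m+1$ differences are therefore linearly independent. This contradicts $r_0\in\mathcal G$ and proves the claim.

Finally, let $\pi$ have occupation measure $(\rho^{\pi'}+\rho^{\pi''})/2$. Since $\rho^{\pi'}\le2\rho^\pi$, we have $\pi'=\pi$ at $\nu^{\pi'}$-almost every state outside $S_\pi$. By the claim, $\nu^{\pi'}(S_\pi)\le m\vartheta$. For any bounded reward $r$, the performance difference identity gives
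$$\Big|\int r\,d(\rho^{\pi'}-\rho^{\pi''})\Big|=2\Big|\int r\,d(\rho^{\pi'}-\rho^\pi)\Big|\le2m\vartheta\,\frac{2\|r\|_\infty}{1-\gamma}.$$
This proves (3), and uniqueness when $\vartheta=0$. In that case the claim also gives $\nu^\pi(S_\pi)=0$, so the policy is deterministic. ∎

It matters that Theorem 1 holds for every $\lambda$. A convex function is always differentiable almost everywhere, but the minimizer of the piecewise linear dual of a finite problem typically lies on a kink. Theorem 1 removes all kinks when $\vartheta=0$. It also has a stable form. From now on, fix an optimal policy $\pi^\star$.

**Corollary 1.** Let $r_0\in\mathcal G$. There is a function $\omega$, with $\omega(\delta)\to\omega(0)=0$ as $\delta\to0$, for which the following holds. If $\lambda\in\Lambda$, $d(\lambda)\le P^\star+\delta$ and $\mathcal L(\pi,\lambda)\ge d(\lambda)-\delta$, then
$$|V_i(\pi)-V_i(\pi^\star)|\le\frac{4m\vartheta\|r_i\|_\infty}{1-\gamma}+\omega(\delta),\qquad i=0,\dots,m.$$

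*Proof.* The pairs $(\rho^\pi,\lambda)$ satisfying the hypotheses form compact sets, which decrease to the set for $\delta=0$. On that set, $\lambda$ is a dual solution and both $\pi$ and $\pi^\star$ maximize $\mathcal L(\cdot,\lambda)$, so (3) applies. The claim follows from the continuity of $V_i$ on $\mathcal R$. ∎

On an atomless system, therefore, a nearly optimal multiplier and a nearly optimal policy for the weighted reward nearly solve (PI), however the policy is parametrized.

## 4 The Last Policy Solves the Constrained Problem

Corollary 1 does not apply directly to (2). The algorithm takes only one policy step per multiplier, so $\pi_k$ need not be a good response to $\lambda_k$. We show instead that it is a good response to the average of the past multipliers. We allow the following errors, where $\mathcal F_k$ is the history before iteration $k$.

**Assumption 2.** We have $\hat Q_k=Q^{\pi_k}_{\lambda_k}+\epsilon_k+\xi_k$ and $\hat g_k=g(\pi_k)+\epsilon_k'+\xi_k'$. All four errors are jointly measurable, known at time $k+1$, and bounded by a deterministic constant. The noises $\xi_k(s,a)$ and $\xi'_k$ have mean zero given $\mathcal F_k$. Almost surely, $\limsup_k\|\epsilon_k\|_\infty\le\epsilon$ and $\limsup_k|\epsilon'_k|\le\epsilon$.

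Since $g(\pi_{k+1})-g(\pi_k)=O(\alpha_k)$, for vanishing steps this covers both simultaneous and alternating updates. Define
$$T_k=\sum_{j<k}\alpha_j,\qquad x_k=\frac1{T_k}\sum_{j<k}\alpha_j\lambda_j,\qquad\bar{\mathcal L}_k=\frac1{T_k}\sum_{j<k}\alpha_j\mathcal L(\pi_j,\lambda_j).$$
Let $n_j(s,a)$ be the critic error $\epsilon_j+\xi_j$ minus its mean under $\pi_j(\cdot|s)$, and put
$$Z_j(s)=\int e^{\alpha_j(A^{\pi_j}_{\lambda_j}+n_j)}\,d\pi_j(\cdot|s),\qquad N_k=\sum_{j<k}\alpha_jn_j,\qquad B_k=\sum_{j<k}\log Z_j.$$

**Lemma 1.** We have $0\le\log Z_j\le C\alpha_j^2$, and for every policy $\pi$,
$$T_k\big(\mathcal L(\pi,x_k)-\bar{\mathcal L}_k\big)=\int\Big(\log\frac{d\pi_k}{d\pi_0}-N_k+B_k\Big)d\rho^\pi.\tag{4}$$

Apart from $N_k$ and $B_k$, identity (4) says that $\pi_k$ maximizes $\mathcal L(\cdot,x_k)$ with a relative entropy penalty of weight $1/T_k$. The last policy thus inherits the convergence of the averaged multiplier, although the algorithm never computes that average.

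**Theorem 2.** Let $r_0\in\mathcal G$ and let Assumption 2 hold. Run (2) with $\alpha_k=\alpha(k+1)^{-\tau_1}$ and $\eta_k=\eta(k+1)^{-\tau_2}$, for any $\alpha,\eta>0$ and $\tau_1,\tau_2\in(0,1)$. Then, almost surely,
$$\limsup_{k\to\infty}|V_i(\pi_k)-V_i(\pi^\star)|\le\frac{4m\vartheta\|r_i\|_\infty}{1-\gamma}+\omega(C_0\epsilon),\qquad i=0,\dots,m,$$
where $C_0=4/(1-\gamma)+\operatorname{diam}\Lambda$. In particular, if $\vartheta=\epsilon=0$, then almost surely
$$\rho^{\pi_k}\to\rho^{\pi^\star}\text{ weakly},\qquad V_0(\pi_k)\to P^\star,\qquad\lim_kV_i(\pi_k)\ge c_i\quad(i=1,\dots,m).$$

The set $\mathcal G$ does not depend on the thresholds, the step sizes or the initial point. The theorem also applies to finite problems. If the dynamics spread the state over many points, any persistent oscillation is correspondingly small.

## 5 The Oscillations Decay Like $k^{-3/4}$

We now describe the oscillation in the smooth case. Call (PI) *smooth* if:

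- $\mathcal A$ is finite, and $\mathcal S$ is a compact connected smooth manifold of positive dimension without boundary;
- $\mu$ has a positive $C^1$ density, and $p(s'|s,a)$ is a density that is $C^2$ in $(s,s')$;
- the rewards are $C^2$ in $s$.

Action-value functions are then $C^2$ in $s$. For a function $f$ on $\mathcal S\times\mathcal A$, write $f_{ab}(s)=f(s,a)-f(s,b)$.

**Definition 3.** A smooth problem is *regular* if it has a dual solution $\lambda^\star$ satisfying (R1)–(R3), where $q=Q^\star_{\lambda^\star}$ and $I=\{i:\lambda_i^\star>0\}$.

**(R1)** At every $s$, the gradients $\nabla q(s,a)$ of the actions maximizing $q(s,\cdot)$ are affinely independent.

Under (R1), the greedy action $a^\star(s)$ is unique almost everywhere, so it is the optimal policy $\pi^\star$. Let $\nu^\star$ be its state occupation density. Let $\Psi(s,a)\in\mathbb R^m$ collect its action values for $r_1,\dots,r_m$. The *switching surfaces* are $\Sigma_{ab}=\{s:q(s,a)=q(s,b)=\max q(s,\cdot)\}$, with surface measure $d\Sigma$.

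**(R2)** $g_i(\pi^\star)>0$ for $i\notin I$.

**(R3)** The following positive semidefinite matrix is nonsingular:
$$H=\sum_{a<b}\int_{\Sigma_{ab}}\frac{(\Psi_I)_{ab}\,(\Psi_I)_{ab}^\top}{|\nabla q_{ab}|}\,\nu^\star\,d\Sigma.$$

These conditions are typical.

**Proposition 2.** Fix smooth dynamics with $\dim\mathcal S\ge2$. Among the strictly feasible data $(r_0,\dots,r_m,c)$, with the $C^2$ topology on rewards, the regular problems form an open dense set.

Let $h_j>0$ and $e_j$ be the eigenvalues and orthonormal eigenvectors of $H$.

**Theorem 3.** Every regular problem has a constant $\eta_0>0$ with the following property. Run (2) with $\hat Q_k=Q^{\pi_k}_{\lambda_k}$, $\hat g_k=g(\pi_{k+1})$, and constant steps $\alpha>0$ and $\eta\in(0,\eta_0]$. Start from any $\lambda_0\in\Lambda$ and any $\pi_0$ with Lipschitz logarithm.

Then the multipliers outside $I$ are eventually zero, and there are amplitudes $\sigma_j\ge0$ and phases $\psi_j$ such that
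$$(\lambda_k-\lambda^\star)_I=k^{-1/4}\sum_j\sigma_j\cos\big(2\sqrt{\eta h_jk}+\psi_j\big)\,e_j+O(k^{-1/2}),\tag{5}$$
$$g_I(\pi_k)=k^{-3/4}\sum_j\sigma_j\sqrt{h_j/\eta}\,\sin\big(2\sqrt{\eta h_jk}+\psi_j\big)\,e_j+O(k^{-1}).\tag{6}$$
Moreover, $\|\rho^{\pi_k}-\rho^{\pi^\star}\|_{TV}=O(k^{-3/4})$, and hence $|V_0(\pi_k)-P^\star|=O(k^{-3/4})$.

If $I\ne\emptyset$, these exponents are sharp on every regular problem. In any run and for every large $N$, a change of size $O(N^{-1/4})$ in $\lambda_N$ makes all amplitudes of the continued run nonzero.

Every iterate after the first $O(\varepsilon^{-4/3})$ is therefore $\varepsilon$-optimal and $\varepsilon$-feasible. The constant depends on the problem and the run. The exponent does not depend on the dimension, the discount factor or the number of constraints, and the frequencies do not depend on the policy step size.

The proof shows that the accumulated multiplier error, after a constant shift, satisfies a perturbed discrete form of $\ddot W+\eta HW/t=0$. With $x=W/t$ and the time variable $\tau=2\sqrt t$, this equation becomes
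$$x''+\frac3\tau x'+\eta Hx=0.$$
This is Nesterov's accelerated flow for a quadratic function, whose solutions decay like $\tau^{-3/2}$ [20]. The damping arises because the policy sharpens as training proceeds, so the band of states that react to the multiplier has width of order $1/t$.

## 6 An Example

Let $\mathcal A=\{0,1\}$, $r_0=a$, $r_1=-a$, $c_1=-1/(2(1-\gamma))$ and $\Lambda=[0,2]$. The agent may use action 1 half of the time, and $\lambda^\star=1$.

Suppose first that there is a single state. Then $\mathcal R$ is a segment, so $r_0\in\mathcal G$. Let $z_k$ be the log-odds of action 1 and let $u_k=\lambda_k-1$. With exact simultaneous updates and $\alpha_k=\eta_k$ as in Theorem 2, the step in $(z,u)$ before projection is $\alpha_k(-\partial_u\mathcal E,\partial_z\mathcal E)$, where
$$\mathcal E(z,u)=\frac{\log\cosh(z/2)}{1-\gamma}+\frac{u^2}2.$$
The step is orthogonal to the gradient of the convex function $\mathcal E$, so it cannot decrease $\mathcal E$ (compare [25]). When the projection acts, it leaves $|u|=1$. Hence $\mathcal E(z_k,u_k)\ge\min\{\mathcal E(z_0,u_0),1/2\}$ for all $k$.

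Suppose the run does not start at the solution and yet $z_k\to0$. Then $|u_k|$ is eventually bounded away from zero. Its increments vanish, so $u_k$ eventually has one sign, and $z_{k+1}=z_k-\alpha_ku_k$ diverges. This is a contradiction. The term in $\vartheta$ therefore cannot be dropped from Theorem 2.

Now draw the state uniformly from a circle at every step, and use $r_0=a(1+\delta\cos s)$. For $\delta=0$ and a constant initial policy, the iterates are those above, so some rewards must be excluded even when $\vartheta=0$. For every $\delta>0$, we have $q_{10}=\delta\cos s$ and $\Psi_{10}=-1$. The problem is then regular, and Theorem 3 gives convergence to the policy that takes action 1 exactly when $\cos s>0$.

## 7 Discussion

In the setting of [1], and for almost every continuous reward, the dual approach recovers the optimal policy as well as the optimal value. A fixed weighting of the rewards determines that policy, and the plain primal-dual iteration finds it. With consistent critics, persistent oscillation requires either an atom or an exceptional reward.

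The results have limits. They concern the natural policy gradient, and they do not cover Euclidean gradient steps on the weights of a nonlinear network. Theorem 2 measures critic bias uniformly and gives no rate. Theorem 3 uses exact gradients, and its constants deteriorate near degenerate problems, where regularization may still be preferable. Finally, (6) shows that the iterates can cross the constraint boundary infinitely often, so exact feasibility during training requires tightening the thresholds.

## References

[1] S. Paternain, L. F. O. Chamon, M. Calvo-Fullana, A. Ribeiro. Constrained reinforcement learning has zero duality gap. NeurIPS, 2019.

[2] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall, 1999.

[3] V. S. Borkar. A convex analytic approach to Markov decision processes. *Probab. Theory Related Fields*, 1988.

[4] S. Bhatnagar, K. Lakshmanan. An online actor-critic algorithm with function approximation for constrained Markov decision processes. *J. Optim. Theory Appl.*, 2012.

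[5] C. Tessler, D. J. Mankowitz, S. Mannor. Reward constrained policy optimization. ICLR, 2019.

[6] D. Ding, K. Zhang, T. Başar, M. Jovanović. Natural policy gradient primal-dual method for constrained Markov decision processes. NeurIPS, 2020.

[7] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, A. Ribeiro. State augmented constrained reinforcement learning: overcoming the limitations of learning with rewards. arXiv:2102.11941.

[8] A. Stooke, J. Achiam, P. Abbeel. Responsive safety in reinforcement learning by PID Lagrangian methods. ICML, 2020.

[9] T. Moskovitz et al. ReLOAD: reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs. ICML, 2023.

[10] D. Ying, Y. Ding, J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. arXiv:2110.08923.

[11] D. Ding, C.-Y. Wei, K. Zhang, A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. arXiv:2306.11700.

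[12] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Last-iterate convergence for constrained MDPs: from dual descent to primal-dual. arXiv:2610.39524.

[13] M. Lu, M. Q. Lin, M. Chen, S. Vaswani. Augmented Lagrangian method for last-iterate convergence for constrained MDPs. arXiv:2605.11694.

[14] N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933.

[15] S. Rozada, D. Ding, A. G. Marques, A. Ribeiro. Deterministic policy gradient primal-dual methods for continuous-space constrained MDPs. arXiv:2408.10015.

[16] E. A. Feinberg, A. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 2019.

[17] P. Bernard, G. Contreras. A generic property of families of Lagrangian systems. *Ann. of Math.*, 2008.

[18] J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

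[19] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.

[20] W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. *JMLR*, 2016.

[21] J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.

[22] D. Fudenberg, D. Kreps. Learning mixed equilibria. *Games Econom. Behav.*, 1993.

[23] G. Alberti, L. Ambrosio, P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.*, 1992.

[24] O. Hernández-Lerma, J. González-Hernández. Constrained Markov control processes in Borel spaces: the discounted case. *Math. Methods Oper. Res.*, 2000.

[25] J. Bailey, G. Piliouras. Multiplicative weights update in zero-sum games. EC, 2018.

## Appendix A: Proofs

Throughout, $C$ denotes a positive constant that does not depend on the iteration index and may change from line to line.

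### Proof of Lemma 1

The function $A^{\pi_j}_{\lambda_j}+n_j$ is bounded and has mean zero under $\pi_j(\cdot|s)$. Jensen's inequality and Hoeffding's lemma give the bounds on $\log Z_j$. This function differs from $\hat Q_j$ by a function of $s$ alone, so (2) gives
$$\log\frac{d\pi_k}{d\pi_0}=\sum_{j<k}\alpha_jA^{\pi_j}_{\lambda_j}+N_k-B_k.\tag{7}$$
We use (7) as the pointwise version of the density. Integrate it against $\rho^\pi$, apply (1), and use that $\mathcal L$ is affine in $\lambda$. ∎

### Proof of Theorem 2

The step sizes satisfy $T_k\asymp k^{1-\tau_1}$. Each of $\sum_{j<k}\alpha_j^2$, $\sum_{j<k}\alpha_j\eta_j$ and $\max_{j<k}\alpha_j/\eta_j$ is $o(T_k)$. In particular, $\|B_k\|_\infty=o(T_k)$.

*Step 1: critic noise.* By (7), $d\pi_k/d\pi_0\le e^{CT_k}$. Let $\Pi_k$ be the set of all policies obeying this bound. Let $\tilde N_k$ be the part of $N_k$ that comes from the noises $\xi_j$. For fixed $(s,a)$, it is a martingale with increments $O(\alpha_j)$.

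For $t>0$, let $D_k=\{(s,a):|\tilde N_k(s,a)|>tT_k\}$. Azuma's inequality and Fubini's theorem give
$$\mathbb E\,\rho^{\pi_0}(D_k)\le\frac2{1-\gamma}\exp\Big(-\frac{t^2T_k^2}{C\sum_{j<k}\alpha_j^2}\Big).$$
For every $M$, the right side is summable even after multiplication by $e^{MT_k}$. Thus, almost surely, $e^{MT_k}\rho^{\pi_0}(D_k)\to0$ for all integers $M$ and all rational $t>0$.

For $\pi\in\Pi_k$ and any $n$, changing measure over the first $n$ actions gives
$$\rho^\pi(D_k)\le e^{CnT_k}\rho^{\pi_0}(D_k)+\frac{\gamma^n}{1-\gamma}.$$
Hence $\sup_{\pi\in\Pi_k}\rho^\pi(D_k)\to0$. Since $|\tilde N_k|\le CT_k$ and $t$ is arbitrary, the noise contributes $o(T_k)$ uniformly over $\Pi_k$. Adding the centered bias, we obtain almost surely
$$\limsup_k\sup_{\pi\in\Pi_k}\frac1{T_k}\int|N_k|\,d\rho^\pi\le\bar\epsilon:=\frac{2\epsilon}{1-\gamma}.\tag{8}$$

*Step 2: the multipliers.* Let $\lambda^\star$ be a dual solution and let $u_j=\lambda_j-\lambda^\star$. The projection is nonexpansive, so
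$$|u_{j+1}|^2\le|u_j|^2-2\eta_j\,u_j\cdot\hat g_j+C\eta_j^2.$$
Multiply by the monotone sequence $\alpha_j/(2\eta_j)$ and sum by parts. This gives $\sum_{j<k}\alpha_ju_j\cdot\hat g_j\le o(T_k)$. Azuma's inequality and the Borel–Cantelli lemma give $\sum_{j<k}\alpha_ju_j\cdot\xi_j'=o(T_k)$ almost surely. Since
$$\mathcal L(\pi_j,\lambda_j)=\mathcal L(\pi_j,\lambda^\star)+u_j\cdot g(\pi_j)\le P^\star+u_j\cdot g(\pi_j),$$
it follows that
$$\limsup_k\bar{\mathcal L}_k\le P^\star+\epsilon\operatorname{diam}\Lambda.\tag{9}$$

*Step 3: limit points.* Take any subsequence along which $(\rho^{\pi_k},x_k,\bar{\mathcal L}_k)$ converges, say to $(\rho^{\pi_\infty},x,\ell)$. Put $\pi=\pi_k$ in (4). Relative entropy and $B_k$ are nonnegative, so (8) gives
$$\mathcal L(\pi_\infty,x)\ge\ell-\bar\epsilon.$$

For $\delta>0$, let $\pi(\cdot|s)$ be $\pi_0(\cdot|s)$ conditioned on $\{a:\Gamma_x(s,a)<\delta\}$. By uniform continuity, this set contains a ball of $\mathcal A$ whose radius does not depend on $s$. By compactness and full support, such balls have $\pi_0$-measure bounded below. Hence $d\pi/d\pi_0\le M$ for some $M$, and $\pi\in\Pi_k$ for large $k$.

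Jensen's inequality gives $\int\log(d\pi_k/d\pi_0)\,d\pi(\cdot|s)\le\log M$. So (4) and (8) yield $\mathcal L(\pi,x)\le\ell+\bar\epsilon$. By (1), $\mathcal L(\pi,x)\ge d(x)-\delta/(1-\gamma)$. Letting $\delta\to0$, we get
$$d(x)\le\ell+\bar\epsilon.$$
Together with (9), the two bounds show that $(\pi_\infty,x)$ satisfies the hypotheses of Corollary 1 with tolerance $C_0\epsilon$. This holds for every limit point, which proves the estimate. If $\vartheta=\epsilon=0$, every limit point equals $\rho^{\pi^\star}$ by the uniqueness in Theorem 1. ∎

### A lemma on the switching surfaces

In a regular problem, put $\operatorname{err}(\pi)=\int(1-\pi(a^\star(s)|s))\,ds$. Let $\Gamma_2(s)$ and $\Gamma_3(s)$ be the gaps between the largest value of $q(s,\cdot)$ and its second and third largest values. If there are only two actions, set $\Gamma_3=\infty$. By (R1), the differences between tied actions are part of a $C^2$ coordinate system near each tie. Compactness then gives, for all $y>0$,
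$$\operatorname{vol}\{\Gamma_2\le y\}\le Cy,\qquad\operatorname{vol}\{\Gamma_3\le y\}\le Cy^2.\tag{10}$$
Below, the norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm.

**Lemma 2.** Let $\pi(a|s)\propto\exp(tq(s,a)+f(s,a))$ and $F=1+\|f\|_{\rm Lip}$. If $F/t$ is sufficiently small, then
$$\operatorname{err}(\pi)\le CF/t,\qquad-\int\log\pi(a^\star(s)|s)\,ds\le CF^2/t,\tag{11}$$
and for every fixed Lipschitz function $\phi$,
$$\int\sum_a\pi(a|s)\big[\phi(s,a)-\phi(s,a^\star(s))\big]ds=\frac1t\sum_{a<b}\int_{\Sigma_{ab}}\frac{f_{ab}\,\phi_{ab}}{|\nabla q_{ab}|}\,d\Sigma+O\Big(\frac{F^2}{t^2}\Big).\tag{12}$$
The constants do not depend on $f$ or $t$.

*Proof.* The integrands in (11) are at most $\min\{1,|\mathcal A|e^{2F-t\Gamma_2}\}$ and $\log(1+|\mathcal A|e^{2F-t\Gamma_2})$. Integrating with (10) proves (11).

For (12), let $\operatorname{sig}(y)=1/(1+e^{-y})$ and define
$$G_{ab}=\big[\operatorname{sig}(tq_{ab}+f_{ab})-\mathbf 1_{\{q_{ab}>0\}}\big]\phi_{ab},$$
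$$O_{ab}=\{s:q(s,a)+q(s,b)>2q(s,a')\text{ for all }a'\ne a,b\}.$$
Note that $G_{ab}=G_{ba}$ wherever $q_{ab}\ne0$. Consider a state with a unique best action. It lies in $O_{ab}$ when $a,b$ are the two best actions, and that $G_{ab}$ is the integrand of (12) with $\pi$ conditioned on $\{a,b\}$. Any other pair with $s\in O_{ab}$ contains the best action and has $|q_{ab}|\ge\Gamma_3$.

The integrand therefore differs from $\sum_{a<b}\mathbf 1_{O_{ab}}G_{ab}$ by at most $C\min\{1,e^{2F-t\Gamma_3}\}$. By (10), this difference integrates to $O(F^2/t^2)$.

To evaluate $\int_{O_{ab}}G_{ab}$, use a finite partition of unity and work near a point $s_0$. If neither $a$ nor $b$ is maximal at $s_0$, a small neighborhood misses $O_{ab}$. If exactly one is maximal, $|q_{ab}|$ is bounded below nearby, and the contribution is exponentially small in $t$. In both cases the neighborhood misses $\Sigma_{ab}$.

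If both are maximal, (R1) provides coordinates that include $y=q_{ab}$ and the functions $2q(\cdot,a')-q(\cdot,a)-q(\cdot,b)$ for the other actions $a'$ maximal at $s_0$. Membership in $O_{ab}$ then does not depend on $y$. With the other coordinates fixed, we must evaluate
$$\int_{\mathbb R}\big[\operatorname{sig}(ty+\tilde f(y))-\mathbf 1_{\{y>0\}}\big]\tilde\phi(y)\,dy.$$
Here $\tilde\phi$ is Lipschitz and includes the cutoff and the Jacobian. The function $\tilde f$ is $f_{ab}$, extended to $\mathbb R$ with $|\tilde f|\le2F$ and Lipschitz constant $CF$.

Replacing $\tilde\phi(y)$ by $\tilde\phi(0)$ costs at most $C\int|y|\min\{1,e^{2F-t|y|}\}dy=O(F^2/t^2)$. On each half-line, $ty+\tilde f(y)$ lies between the two functions $(t\pm CF)y+f_0$, where $f_0=\tilde f(0)$. For any $t'>0$,
$$\int_{-\infty}^0\operatorname{sig}(t'y+f_0)\,dy=\frac{\log(1+e^{f_0})}{t'},\qquad\int_0^\infty\big[\operatorname{sig}(t'y+f_0)-1\big]dy=-\frac{\log(1+e^{-f_0})}{t'}.$$
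The two logarithms are $O(F)$ and their difference is $f_0$. The integral is therefore $\tilde\phi(0)f_0/t+O(F^2/t^2)$. Integrating over the remaining coordinates and applying the coarea formula gives (12). ∎

### Proof of Theorem 3

Put $\Delta(\pi)=P^\star-\mathcal L(\pi,\lambda^\star)$. We have $\nu^\pi=\mu+\gamma\int p(\cdot|s,a)\,d\rho^\pi$. Thus $\nu^\pi\ge\mu$, the density $\nu^\star$ is Lipschitz, and $\nu^\pi\le\kappa\mu$ for all $\pi$ and some $\kappa\ge2$. The performance difference identity, applied to arbitrary bounded rewards, gives
$$\|\rho^\pi-\rho^{\pi^\star}\|_{TV}\le C\operatorname{err}(\pi),\qquad\text{and hence}\qquad\|\nu^\pi-\nu^\star\|_\infty\le C\operatorname{err}(\pi).\tag{13}$$
By (1) and (10), $\operatorname{err}(\pi)\le Cy+C\Delta(\pi)/y$ for every $y>0$. Optimizing over $y$ and using (13), we find a constant $\beta>0$, depending only on the problem, such that
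$$|g(\pi)-g(\pi^\star)|^2\le\beta\,\Delta(\pi).\tag{14}$$
We take $\eta_0=1/(2\beta\kappa^2)$.

*Step 1: a decreasing energy.* Define
$$u_k=\lambda_k-\lambda^\star,\qquad\delta_k=u_{k+1}-u_k,\qquad w_k=g(\pi_k)-g(\pi^\star),\qquad\Delta_k=\Delta(\pi_k),$$
$$K_k=-\int\log\pi_k(a^\star(s)|s)\,\nu^\star(s)\,ds,\qquad\Phi_k=\mathcal L(\pi^\star,\lambda_k)-\mathcal L(\pi_k,\lambda_k)=\Delta_k-u_k\cdot w_k.$$
The improvement made by one policy step is
$$J_k:=\mathcal L(\pi_{k+1},\lambda_k)-\mathcal L(\pi_k,\lambda_k)=\Phi_k-\Phi_{k+1}-\delta_k\cdot w_{k+1}.\tag{15}$$
We have $\alpha A^{\pi_k}_{\lambda_k}=\log(\pi_{k+1}/\pi_k)+\log Z_k$. Integrating against $\rho^{\pi_{k+1}}$, and using $\log Z_k\ge0$ and $\nu^{\pi_{k+1}}\ge\mu$, gives
$$\int\log Z_k\,d\mu\le\alpha J_k.\tag{16}$$
Integrating against $\rho^{\pi^\star}$ and using (16) gives
$$(K_{k+1}-K_k)/\alpha\le-\Phi_k+\kappa J_k.$$

The projection satisfies $(\delta_k+\eta g(\pi_{k+1}))\cdot u_{k+1}\le0$. Also $u_{k+1}\cdot g(\pi^\star)=\lambda_{k+1}\cdot g(\pi^\star)\ge0$. Therefore
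$$\frac{|u_{k+1}|^2-|u_k|^2}{2\eta}\le\Phi_{k+1}-\Delta_{k+1}-\frac{|\delta_k|^2}{2\eta}.$$
Define the energy
$$E_k=\frac{K_k}\alpha+\frac{|u_k|^2}{2\eta}+(\kappa-1)\Phi_k.$$
Adding the last two inequalities and using (15), all terms in $\Phi$ cancel. With (14) and $\eta\le\eta_0$, we obtain
$$E_{k+1}-E_k\le-\Delta_{k+1}-\kappa\,\delta_k\cdot w_{k+1}-\frac{|\delta_k|^2}{2\eta}\le-\frac{\Delta_{k+1}}2-\frac{|\delta_k|^2}{4\eta}.\tag{17}$$
By (14), $\Phi_k\ge-\beta|u_k|^2/2$, so $E_k\ge K_k/\alpha+|u_k|^2/(4\eta)$. Also $\Delta_k\le C\operatorname{err}(\pi_k)\le CK_k$. Hence $E_k\asymp K_k+|u_k|^2$ and $|\Phi_k|\le CE_k$. Summing (17), and then (15) and (16), gives
$$\sum_{j\ge k}\big(|\delta_j|^2+|w_{j+1}|^2\big)\le CE_k,\qquad\|B_\infty-B_k\|_{L^1(\mu)}\le CE_k,\tag{18}$$
where $B_\infty$ is the increasing limit of $B_k$.

*Step 2: the form of the policy.* Put $U_k=\sum_{j<k}u_j$ and $Y_k=\alpha\sum_{j<k}(v^{\pi_j}_{\lambda_j}-v^{\pi^\star}_{\lambda_j})$. Since $A^\pi_\lambda=r_\lambda+\gamma\mathsf Pv^\pi_\lambda-v^\pi_\lambda$, equation (7) becomes
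$$\log\frac{\pi_k}{\pi_0}=\alpha\sum_{j<k}A^{\pi^\star}_{\lambda_j}+\gamma\mathsf PY_k-Y_k-B_k.$$
The advantages vanish at $a=a^\star(s)$. So $Y_k$ is the value function of $\pi^\star$ for the state reward $\log\pi_0(a^\star|s)-\log\pi_k(a^\star|s)-B_k(s)$.

Let $Y_\infty$ be the value function of $\pi^\star$ for $\log\pi_0(a^\star|s)-B_\infty(s)$. The $L^1(\mu)$ norm of such a value function is at most the $L^1(\nu^\star)$ norm of its reward. Thus (18) gives $\|Y_k-Y_\infty\|_{L^1(\mu)}\le CE_k$.

By smoothness, $\mathsf P$ is a bounded map from $L^1(\mu)$ to Lipschitz functions. Also $Q^{\pi^\star}_{\lambda_j}=q+u_j\cdot\Psi$. Setting $R_k=\log\pi_0+\gamma\mathsf PY_k$ for $k\le\infty$, we conclude that
$$\pi_k\propto\exp\big(\alpha kq+\alpha U_k\cdot\Psi+R_k\big),\qquad\|R_k-R_\infty\|_{\rm Lip}\le CE_k.\tag{19}$$
In particular, $R_k$ is bounded in Lipschitz norm.

By (18), $w_k\to0$. By (R2), each multiplier outside $I$ therefore reaches zero in finite time and stays there. The corresponding coordinates of $U_k$ are then constant, and we absorb their contribution into $R_k$ and $R_\infty$. From now on $k$ is large, and all vectors are restricted to the coordinates in $I$. Thus $w_k=g_I(\pi_k)$. If $I$ is empty, (11) and (13) finish the proof.

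*Step 3: linearization.* Consider the nonnegative convex function
$$\tilde d(x)=\int\Big[\max_a(q+x\cdot\Psi)(s,a)-(q+x\cdot\Psi)(s,a^\star(s))\Big]\nu^\star(s)\,ds.$$
For small $x$, apply (12) with $f=t\,x\cdot\Psi$ and $\phi=\nu^\star\Psi$, and let $t\to\infty$. The softmax concentrates on the maximizing actions, so $\tilde d$ has a subgradient $Hx+O(|x|^2)$ at $x$. The subgradient inequality at $x/2$ and (R3) give $\tilde d(x)\ge|x|^2/C$ for small $x$. By convexity, the same holds on any bounded set.

The vector $x=U_k/k$ is bounded. The integrand of $\tilde d(x)$ vanishes outside $\{\Gamma_2\le C|x|\}$, a set of volume at most $C|x|$. By (19), the nonnegative function $-\log\pi_k(a^\star|s)$ is at least $\alpha k$ times this integrand, minus $C$. Hence
$$K_k\ge\alpha k\,\tilde d(U_k/k)-\frac{C|U_k|}k\ge\frac{|U_k|^2}{Ck}-\frac Ck.$$
Since $K_k$ is bounded, $|U_k|=O(\sqrt k)$. Lemma 2 thus applies to (19) with $t=\alpha k$ and $F\le C(1+|U_k|)$. Combining the last display with (11), we find
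$$M_k:=|u_k|^2+\frac{1+|U_k|^2}k\asymp E_k+\frac1k.\tag{20}$$

The performance difference identity gives
$$w_k=\int\nu^{\pi_k}(s)\sum_a\pi_k(a|s)\big[\Psi(s,a)-\Psi(s,a^\star(s))\big]ds.$$
By (11) and (13), replacing $\nu^{\pi_k}$ by $\nu^\star$ costs $O(\operatorname{err}(\pi_k)^2)=O(M_k/k)$. Now apply (12), whose main term is linear in $f$. The part $\alpha U_k\cdot\Psi$ contributes $HU_k/k$. The part $R_k$ contributes $b_\infty/k+O(E_k/k)$, where the vector $b_\infty$ is a bounded linear function of $R_\infty$. With $W_k=U_k+H^{-1}b_\infty$, we obtain
$$w_k=\frac{HW_k}k+O\Big(\frac{M_k}k\Big),\qquad W_{k+1}-W_k=u_k.\tag{21}$$

*Step 4: the energy tends to zero.* The sequence $M_k$ is bounded and $\sum_k|w_k|^2<\infty$. So (21) gives $\sum_k|W_k|^2/k^2<\infty$, and hence $\sum_{k=N}^{2N}|W_k|^2=o(N^2)$. Summation by parts, the Cauchy–Schwarz inequality and (18) give
$$\sum_{k=N}^{2N-1}|u_k|^2=u_{2N}\cdot W_{2N}-u_N\cdot W_N-\sum_{k=N}^{2N-1}\delta_k\cdot W_{k+1}=O(\sqrt N)+o(N).$$
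Thus the average of $M_k$ over $[N,2N)$ tends to zero. Since $E_k$ is nonincreasing, (20) implies $M_k\to0$.

In particular, the projection is eventually inactive on $I$, so $u_k-u_{k-1}=-\eta w_k$. By (21),
$$W_{k+1}-2W_k+W_{k-1}+\frac{\eta H}kW_k=O\Big(\frac{M_k}k\Big).\tag{22}$$

*Step 5: solving the recursion.* Fix $j$. Let $\theta=\sqrt{\eta h_j}$, $W_k^j=e_j\cdot W_k$ and $u_k^j=e_j\cdot u_k$. The function $y(t)=t^{1/4}e^{2\mathrm i\theta\sqrt t}$ satisfies
$$y''=-\Big(\frac{\theta^2}t+\frac3{16t^2}\Big)y,\qquad y''''=O(t^{-7/4}).$$
Hence $y_k=y(k)$ satisfies $y_{k+1}-2y_k+y_{k-1}+\theta^2y_k/k=O(k^{-7/4})$. Define
$$\zeta_k^j=y_kW^j_{k+1}-y_{k+1}W_k^j=y_k\Big(u_k^j-\frac{\mathrm i\theta}{\sqrt k}W_k^j+O\big(|W_k^j|/k\big)\Big).\tag{23}$$
Since $u_k^j$ and $W_k^j$ are real, the vector $\zeta_k=(\zeta^j_k)_j$ satisfies $\sqrt k\,M_k\le C(1+|\zeta_k|)^2$ for large $k$. By (22) and the recursion for $y_k$,
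$$|\zeta_k-\zeta_{k-1}|\le Ck^{-3/4}M_k+Ck^{-7/4}|W_k|\le Ck^{-3/4}M_k.$$
Consequently,
$$|\zeta_k-\zeta_{k-1}|\le\frac{C\sqrt{M_k}}k(1+|\zeta_k|)\qquad\text{and}\qquad|\zeta_k-\zeta_{k-1}|\le Ck^{-5/4}(1+|\zeta_k|)^2.$$
Because $M_k\to0$, the first bound gives $1+|\zeta_k|\le2(1+|\zeta_N|)(k/N)^{1/16}$ for all large $N$ and $k\ge N$. Inserting this in the second bound shows that $\zeta_k$ converges, with
$$|\zeta_\infty-\zeta_N|\le C(1+|\zeta_N|)^2N^{-1/4}.\tag{24}$$
Write $\zeta^j_\infty=\sigma_je^{-\mathrm i\psi_j}$. Then (23) and (24) give
$$u_k^j-\frac{\mathrm i\theta}{\sqrt k}W_k^j=\sigma_jk^{-1/4}e^{-\mathrm i(2\theta\sqrt k+\psi_j)}+O(k^{-1/2}).$$
The real part is (5). The imaginary part, together with (21), gives (6). Since $|U_k|=O(k^{1/4})$, estimates (11) and (13) give the total variation bound.

*Step 6: sharpness.* Replace $\lambda_N$ by $\lambda_N+N^{-1/4}\sum_j(\sigma_j+1)e_j$, which lies in $\Lambda$ for large $N$. Keep $\pi_N$ and continue the algorithm. Mark the new run with primes.

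We have $E'_N=O(N^{-1/2})$, so $E'_k=O(N^{-1/2})$ for all $k\ge N$ by (17). Hence $w'_k$ is uniformly small, and the multipliers outside $I$ remain zero. Identity (7) holds for any sequence of multipliers, and $R_N'=R_N$. So (19) gives $\|R'_k-R_N\|_{\rm Lip}=O(N^{-1/2})$ for $N\le k\le\infty$.

It follows that the estimates of Steps 3 and 5 hold for $k\ge N$ with constants independent of $N$. Moreover, $M'_k=O(N^{-1/2})$ and $b'_\infty=b_\infty+O(N^{-1/2})$. By (23),
$$\zeta_N'^{\,j}=\zeta_N^j+(\sigma_j+1)e^{2\mathrm i\sqrt{\eta h_jN}}+o(1).$$
Applying (24) to both runs gives $\sigma_j'\ge1-o(1)$ as $N\to\infty$. ∎

### Proof of Proposition 2

Under (R1), ties among three or more actions have zero surface measure. So (R3) holds exactly when the vectors $(\Psi_I)_{ab}(s)$, taken over the states at which exactly two actions $a,b$ are maximal, span $\mathbb R^I$.

*Openness.* We first show that a regular problem has only one dual solution. Let $x$ be a dual solution. By (R2), $x$ vanishes outside $I$. Since $\pi^\star$ maximizes $\mathcal L(\cdot,x)$, it is greedy almost everywhere for its own action-value function $q+(x-\lambda^\star)\cdot\Psi$. By continuity, $(x-\lambda^\star)\cdot\Psi_{ab}=0$ at every two-way tie. Hence $x=\lambda^\star$ by (R3).

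By strict feasibility, the dual solutions of nearby problems are uniformly bounded. They therefore converge to $\lambda^\star$ as the data converge. The Bellman equation $q=r_\lambda+\gamma\mathsf P\max_aq$ shows that $q$ converges in $C^2$, so (R1) persists by compactness.

The greedy actions converge almost everywhere, so $g(\pi^\star)$ converges and $\Psi$ converges uniformly. Thus $I$ is unchanged and (R2) persists. A finite spanning family of two-way ties persists by the implicit function theorem, which gives (R3).

*Density.* By Theorem 1, applied with smooth $\phi_j$ and small coefficients, we may assume $r_0\in\mathcal G$. We may also assume that no $c_i$ equals the value $V_i$ of a policy that always takes the same action. Let $(\pi^\star,\lambda^\star)$ be a primal-dual solution and let $I=\{i:\lambda_i^\star>0\}$.

Approximate $Q^\star_{\lambda^\star}$ in $C^2$ by a smooth function, and add a small constant for each action. Apply Sard's theorem to the differences within each subset of actions. It shows that almost every choice of constants gives a function $q$ satisfying (R1).

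The greedy policy $\pi_q$ is optimal for the reward $q-\gamma\mathsf P\max_aq$, which is close to $r_{\lambda^\star}$. The maximizer for $r_{\lambda^\star}$ is unique by Theorem 1, so the values of $\pi_q$ are close to those of $\pi^\star$.

If $I\ne\emptyset$, then $V_i(\pi^\star)=c_i$ for $i\in I$, so $\pi_q$ does not always take the same action. Since $\mathcal S$ is connected, a tie exists. By (R1), there is then a piece of hypersurface consisting of two-way ties, and it is infinite because $\dim\mathcal S\ge2$. Choose $|I|$ points on it. Perturb the constraint action values of $\pi_q$ slightly in $C^2$, obtaining a function $\Psi$ whose differences at these points span $\mathbb R^I$. If $I=\emptyset$, let $\Psi$ be the unperturbed action values.

Define new rewards by
$$r_i=\Psi_i-\gamma\mathsf P\big[\Psi_i(\cdot,\pi_q(\cdot))\big],\qquad r_0=q-\gamma\mathsf P\max_aq-\sum_i\lambda_i^\star r_i.$$
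For these rewards, $\Psi$ is the constraint action-value function of $\pi_q$, and $q=Q^\star_{\lambda^\star}$. Set $c_i=V_i(\pi_q)$ for $i\in I$. For $i\notin I$, replace $c_i$ by a number slightly below $\min\{c_i,V_i(\pi_q)\}$.

The policy $\pi_q$ is now feasible, maximizes $\mathcal L(\cdot,\lambda^\star)$, and satisfies complementary slackness. Hence $\lambda^\star$ is a dual solution of the new problem, and (R1)–(R3) hold. All the changes can be made arbitrarily small, so strict feasibility is preserved. ∎
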